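# Exact Metarounding by Elementary Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a polytime heuristic, given any positive cost function, returns an extreme point of an integer polyhedron that costs at most $r$ times the optimum of a linear relaxation $P$. Carr and Vempala proved that, for rational $r$ and rational $x^*\in P$, one can find in polynomial time a convex combination of integer solutions dominated by $rx^*$. We give a short proof of this theorem, with the same factor $r$ and with the bit complexity included. The proof uses neither the ellipsoid method, nor LP duality, nor an LP solver. Its only subroutines are the heuristic and Gaussian elimination.

## 1 Introduction

Randomized rounding [14] is most useful when a fractional solution can be read as a probability distribution on feasible integer solutions. A unit flow, for instance, gives a distribution on paths. When the relaxation has an integrality gap, such a distribution need not exist. The metarounding theorem of Carr and Vempala [4] supplies a substitute. If a heuristic certifies that the gap is at most $r$, then one can compute a distribution whose mean is at most $rx^*$ in every coordinate. They applied this to congestion problems, and Lavi and Swamy [12] later applied it to mechanism design.

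### 1.1 Earlier proofs.

The proof in [4] sets up a linear program with one variable for each extreme point of the integer polyhedron. It solves the dual by the ellipsoid method, with the heuristic supplying the cuts. It then solves a second linear program restricted to the solutions that appeared. This is brief on the page because the convergence, the numerical precision and the exactness of the answer are all left to the theory in [9].

Lighter methods have been based on closest points [11], multiplicative weights [8] and Frank–Wolfe iterations [13]. They lose an $\varepsilon$ in the factor, and their time bounds are polynomial in $1/\varepsilon$, so they do not give the theorem itself. There are also general replacements for the ellipsoid method, such as the simplices method [17] and rescaling algorithms [5, 6]. Dadush, Végh and Zambelli [7] give a framework that extracts exact dual solutions from repeated calls to an approximate solver.

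### 1.2 A direct argument.

We want to write $0$ as a nontrivial nonnegative combination of unit vectors and vectors $z-rx^*$, where $z$ ranges over integer solutions. We first write the all-ones vector $\mathbf 1$ as such a combination, with a very large total weight. Carathéodory's elimination procedure then finds a combination equal to $0$.

To make the weight large, we split $\mathbf 1$ into $d$ pieces, where $d$ is the dimension. Each call to the heuristic lets us rearrange the pieces so that their determinant grows by a fixed factor. A large determinant forces a large weight.

The closest earlier work is the simplices method of Yamnitsky and Levin [17]. Our rearrangement is a rounded form of their step, written in terms of the facet normals of the simplex. Bartels [2] showed that their method needs rounding to run in polynomial time, and gave a rounding procedure. Carrying multipliers through a cutting plane method goes back at least to Burrell and Todd [3], and the passage from approximate to exact certificates is central to [7].

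The contribution here is the short, complete proof that results from combining these ideas. Once the sum of the pieces is fixed, the whole argument can be conducted on the multipliers we are looking for. There is no dual region to enclose, no perturbation, no recursion on dimension and no final linear program.

### 1.3 The two theorems.

We keep the numbering of [4], where Theorem 2 is the main theorem and Theorem 1 is its application. In the *generalized congestion* problem we have a graph $G=(V,E)$ with $n$ vertices, and $m$ requests. Each request must be served by an edge set from its own family of feasible sets, such as the Steiner trees for given terminals. The congestion is the largest number of chosen sets sharing an edge, and $OPT$ is its minimum possible value.

**Theorem 1** *Given an $r$-approximation heuristic for each request, a deterministic polytime algorithm finds a solution of congestion at most $2r\cdot OPT+\log_2(2|E|)$.*

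For $n\ge2$ and $|E|\le n^2$, this is within the bound $2er\cdot OPT+6\log n$ of [4].

**Theorem 2** *Let $P$ be the LP relaxation of a min-IP problem, let $x^*\in P$ and $r\ge 1$ be rational, and let $\mathcal A$ be an $r$-approximation heuristic whose solutions have entries at most $U$. In time polynomial in the input length and $\log U$, a deterministic algorithm finds solutions $z^1,z^2,\ldots$ returned by $\mathcal A$ and multipliers $\lambda_j\geq 0$ with*
$$\sum_j\lambda_j=1,\qquad \sum_j\lambda_jz^j\le rx^*.$$

The parameter $U$ places no restriction on the setting of [4], where $\mathcal A$ returns extreme points of the integer hull of $P$. For 0-1 problems $U=1$. In general, if $P\subseteq\mathbf R^d_{\ge0}$ is defined by rational inequalities of length at most $\varphi$ each, these extreme points have length polynomial in $d$ and $\varphi$ [15, Section 17.1]. The ellipsoid proof relies on the same bound.

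Section 2 contains the entire proof of Theorem 2. Sections 3 and 4 prove Theorem 1.

## 2 The main tool: a growing determinant

We use the definitions of [4].

**Definition 1** *A* min-IP *problem asks to minimize a linear function over the integer points of a rational polyhedron $P\subseteq\mathbf R^d_{\ge 0}$, called its LP relaxation.*

**Definition 2** *An* $r$-approximation heuristic *is a polytime algorithm that, given a rational vector $c$ with positive entries, returns an integer point $z\in P$ with $c\cdot z\le r\min_{x\in P}c\cdot x$.*

Let $q$ be the least positive integer such that $qrx^*$ is integral. The *generators* are the unit vectors $e_1,\ldots,e_d$ and the vectors $q(z-rx^*)$, where $z$ is a possible output of $\mathcal A$. They are integer vectors whose entries have absolute value at most
$$R=2+q\,(U+r\|x^*\|_\infty).$$
The heuristic enters the proof only through the following property.

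> $(*)$ For any rational $c\in\mathbf R^d$, we can find in polynomial time a generator $v$ with $c\cdot v\le0$.

Indeed, if some $c_i\le0$, take $v=e_i$. Otherwise $\mathcal A$ returns $z$ with $c\cdot z\le r\,c\cdot x^*$, and we take $v=q(z-rx^*)$.

A *combination* is a sum $\sum_j\mu_jv_j$ of generators with rational weights $\mu_j\ge0$, stored together with its terms. Its *mass* is $\sum_j\mu_j$. A *relation* is a combination of positive mass that equals $0$. We will find a relation and read the decomposition off from it.

Two facts about arithmetic will be used. First, Gaussian elimination runs in polynomial time [15, Section 3.3]. Second, if we apply polynomially many linear maps to a list of rationals, and each map has polynomial encoding length, then the list keeps polynomial length. This holds because, over a common denominator, each map adds only polynomially many bits.

### 2.1 Constructing a Relation

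Put $M=d\,(dR)^d$ and $\delta=1/(16d^2)$.

**Lemma 1** *Given a combination $\sum_j\mu_jv_j=\mathbf 1$ of mass greater than $M$, we can find a relation in polynomial time.*

**Proof.** Discard the terms of weight zero. The remaining $v_j$ are linearly dependent. Otherwise there would be at most $d$ of them, and Cramer's rule would express each $\mu_j$ as a determinant of absolute value at most $(dR)^d$ divided by a nonzero integer. The mass would then be at most $M$.

By Gaussian elimination, find $y\ne0$ with $\sum_jy_jv_j=0$, and choose its sign so that $\sum_jy_j\ge0$. If $y\ge0$, it gives a relation. If not, replace $\mu$ by $\mu+\theta y$, where
$$\theta=\min\{\mu_j/|y_j| : y_j<0\}.$$
The result is again a combination equal to $\mathbf 1$. It has at least the same mass and fewer nonzero terms, so repeating the step must produce a relation.

Each $y$ is computed from the generators alone, and so has polynomial length. Once the minimizing index is chosen, the update is a linear map of $\mu$ determined by $y$. Hence the weights keep polynomial length. $\square$

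The next lemma is the step that drives the mass up.

**Lemma 2** *Let $b_1,\ldots,b_d$ be combinations with sum $\mathbf 1$ and $\det(b_1,\ldots,b_d)>0$. Using $(*)$ once, we can find either a relation, or combinations $b'_1,\ldots,b'_d$ with sum $\mathbf 1$ and*
$$\det(b'_1,\ldots,b'_d)\ \ge\ (1+\delta/2)\det(b_1,\ldots,b_d).$$

**Proof.** Solve the equations $c\cdot b_i=1$, $i=1,\ldots,d$, and apply $(*)$ to $c$. Write the resulting generator as $v=\sum_ia_ib_i$. Then
$$\sum_ia_i=c\cdot v\le0.$$
If no $a_i$ is positive, then $v+\sum_i(-a_i)b_i$ is a relation. Otherwise, multiply $v$ and the $a_i$ by a positive number so that the largest coefficient is $a_k=2\delta$. The vector $v$ is now a combination with one term.

For $i\ne k$, let $t_i$ be $a_i$ rounded up to an integer multiple of $\delta/d$. Transfer $t_ib_i$ from $b_i$ to $b_k$:
$$b'_i=(1-t_i)\,b_i\quad(i\ne k),\qquad\qquad b'_k=b_k+\sum_{i\ne k}t_ib_i.\tag{1}$$
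This preserves the sum. Since $2\delta$ is a multiple of $\delta/d$, we have $t_i\le2\delta<1$, so $b_i'$ is a combination for $i\neq k$. Although some $t_i$ are negative, $b_k'$ is also a combination, because
$$b'_k=v+(1-2\delta)\,b_k+\sum_{i\ne k}(t_i-a_i)\,b_i.\tag{2}$$

The column operations (1) multiply the determinant by $\prod_{i\ne k}(1-t_i)$. To bound this product, note that
$$\sum_{i\ne k}t_i\ \le\ \sum_{i\ne k}a_i+\delta\ \le\ -\delta .$$
Let $p$ be the sum of the positive $t_i$, so that $p\le2d\delta=1/(8d)$. The factors with $t_i>0$ have product at least $1-p$. The negative $t_i$ sum to at most $-(p+\delta)$, so their factors have product at least $1+p+\delta$. Since $p\delta\le\delta/4$ and $p^2\le\delta/4$,
$$\prod_{i\ne k}(1-t_i)\ \ge\ (1-p)(1+p+\delta)\ =\ 1+\delta-p\delta-p^2\ \ge\ 1+\delta/2.\qquad\square$$

**Lemma 3** *A relation can be found in polynomial time, with $O(d^4\log(dR))$ calls to $\mathcal A$.*

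**Proof.** Start with $b_i=e_i$. Apply Lemma 2 until it returns a relation or the total mass of $b_1,\ldots,b_d$ exceeds $M$. In the second case, apply Lemma 1 to $b_1+\cdots+b_d=\mathbf 1$.

Suppose the total mass is at most $M$ after $s$ rounds. Then all entries of the $b_i$ have absolute value at most $RM$, and so
$$(1+\delta/2)^s\ \le\ \det(b_1,\ldots,b_d)\ \le\ (dRM)^d.$$
This gives $s=O(d^4\log(dR))$.

It remains to bound the lengths of the numbers. The coefficients in (1) are integer multiples of $\delta/d=1/(16d^3)$. At the start of round $s+1$, the entries of the $b_i$ therefore have common denominator $(16d^3)^s$ and absolute value at most $RM$. So they have polynomial length. The same is then true of $c$, the scaling factor, the $a_i$ and the $t_i$, which are computed from these entries and one generator. Finally, each round updates the stored weights by the linear formulas (1) and (2), whose coefficients we have just bounded. Hence the weights also keep polynomial length. $\square$

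**Proof of Theorem 2.** Lemma 3 gives a relation
$$\sum_j\mu_j\,q\,(z^j-rx^*)+\sum_i\sigma_ie_i=0,\qquad \mu,\sigma\ge0 .$$
The unit vectors are independent, so some $\mu_j$ is positive. Put $\lambda_j=\mu_j/\sum_l\mu_l$. Since $\sigma\ge0$, we obtain $\sum_j\lambda_jz^j\le rx^*$. $\square$

The proof also covers maximization problems. If $\mathcal A$ returns $z$ with $c\cdot z\ge c\cdot x^*/r$ for every positive $c$, use the vectors $x^*/r-z$ in place of $z-rx^*$. After clearing denominators, $(*)$ holds as before, and a relation gives $\sum_j\lambda_jz^j\ge x^*/r$.

## 3 The congestion algorithm

Carr and Vempala obtain their congestion bound by solving a joint relaxation, decomposing the part belonging to each request, and sampling. Section 2 can be used in that argument unchanged. One can also avoid the joint relaxation by rerouting under exponential edge costs. This is a standard technique for flows [10], and exponential costs have been used for multicast congestion as well [1]. We include the argument so that neither theorem depends on an LP solver.

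Let $z^i\in\{0,1\}^E$ be the current solution for request $i$, and let $\mathcal A_i$ be its heuristic. For edges $f$ and requests $i$, define
$$\ell_f=\sum_iz^i_f,\qquad \Phi=\sum_f2^{\ell_f},\qquad c^i_f=2^{\ell_f-z^i_f}.$$

1. For each $i$, obtain an initial $z^i$ by running $\mathcal A_i$ with unit costs.
2. For each $i$, run $\mathcal A_i$ with costs $c^i$, and call the result $y^i$.
3. If $c^i\cdot(z^i-y^i)\ge\Phi/(2m)$ for some $i$, replace $z^i$ by $y^i$ for one such $i$ and return to step 2. Otherwise output $z^1,\ldots,z^m$.

### 3.1 Examples

For path requests, a shortest path algorithm gives $r=1$. For multicast requests, the spanning tree heuristic for Steiner trees gives $r=2$ with respect to the cut relaxation [16]. Theorem 1 then gives congestion at most $4\cdot OPT+\log_2(2|E|)$ for any mixture of the two. For a single multicast and a rational point $x^*$ of the cut relaxation, Theorem 2 gives a distribution on Steiner trees that uses each edge $f$ with probability at most $2x^*_f$.

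## 4 The congestion guarantee

**Lemma 4** *The algorithm stops after at most $2m^2$ replacements.*

**Proof.** We have $2^{\ell_f}=c^i_f(1+z^i_f)$, and $c^i$ does not depend on $z^i$. Replacing $z^i$ by $y^i$ therefore lowers $\Phi$ by exactly $c^i\cdot(z^i-y^i)$. So each replacement multiplies $\Phi$ by at most $1-1/(2m)$, while $|E|\le\Phi\le2^m|E|$ throughout. $\square$

**Lemma 5** *The output has congestion at most $2r\cdot OPT+\log_2(2|E|)$.*

**Proof.** Let $w^1,\ldots,w^m$ be an optimal solution. When the algorithm stops, for every $i$,
$$c^i\cdot z^i\ \le\ c^i\cdot y^i+\frac{\Phi}{2m}\ \le\ r\,c^i\cdot w^i+\frac{\Phi}{2m}.$$
Sum over $i$, using $c^i_f\le2^{\ell_f}$ and $\sum_iw^i_f\le OPT$ on the right. This gives
$$\sum_f\ell_f\,2^{\ell_f-1}\ \le\ r\cdot OPT\cdot\Phi+\Phi/2 .$$
Thus the mean $L$ of $\ell_f$ under the probabilities $2^{\ell_f}/\Phi$ is at most $2r\cdot OPT+1$. By convexity,
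$$2^{-L}\ \le\ \sum_f\frac{2^{\ell_f}}{\Phi}\,2^{-\ell_f}\ =\ \frac{|E|}{\Phi}.$$
Hence $\max_f\ell_f\le\log_2\Phi\le L+\log_2|E|$, as required. $\square$

All costs passed to the heuristics are positive integers of at most $m$ bits, so Lemmas 4 and 5 prove Theorem 1.
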